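# How hard are random quadratic knapsack problems? Doubly nonnegative gaps and cardinality branching

Claude

*Autonomous unpublished manuscript*

**Abstract** In experiments, the doubly nonnegative (DNN) relaxation leaves a small but persistent gap on multidimensional quadratic knapsack problems with random profits. We study this gap in a model with $n$ items, a fixed number of binding capacity constraints, independent uniform weights, and independent bounded profits with positive mean and variance. The gap, divided by $n$, converges in distribution to an explicit positive limit. With probability arbitrarily close to one, the smallest branch-and-bound tree that uses DNN bounds and branches on variables has $\exp(\Theta(\sqrt n))$ nodes. If the root is first split according to the number of packed items, the gap drops to $O(\log^2 n)$ in probability. Best-first search then has polynomial size with probability tending to one, however the branching variables are chosen. It follows that these random instances of a strongly NP-hard problem can be solved exactly in polynomially many arithmetic operations, with probability tending to one.

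**Keywords** Doubly nonnegative relaxation · Quadratic knapsack problem · Integrality gap · Branch-and-bound · Average-case analysis

**Mathematics Subject Classification** 90C20 · 90C22 · 90C27 · 90C57

## 1 Introduction

### 1.1 Motivation and structure of the paper

Bomze et al. (2018) compare DNN relaxations of the completely positive reformulations of Burer (2009) and Bomze et al. (2017) on two "notoriously hard" problems. On their quadratic assignment instances the gap closes. On their multidimensional quadratic knapsack instances, with profits drawn uniformly from $[100,400]$, it never does, although it falls from $5.7\%$ at $n=30$ to $1.3\%$ at $n=70$. What does this gap consist of, and are such instances hard?

We answer both questions asymptotically for the model of Sect. 1.3, which has profits of this kind, uniform random weights and a fixed number of binding constraints.

- The relative gap is of order $1/n$ and has an explicit limit law (Theorem 1). To leading order, its only cause is that the relaxation can pack a fractional number of items.
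- Removing the gap by branching on variables takes $\exp(\Theta(\sqrt n))$ nodes, with probability arbitrarily close to one (Theorem 2).
- After one disjunction on the number of items, polynomially many nodes suffice, with probability tending to one. This gives an exact algorithm with polynomial running time in the same sense (Theorem 3).

The closest work on quadratic knapsack problems is by Schauer (2016). For random profits and arbitrary weights, he shows that a simple heuristic has approximation ratio tending to one. This does not address exact solution. Semidefinite bounds for the problem go back to Helmberg et al. (2000).

For *linear* objectives, small gaps and polynomial algorithms on random instances are due to Lueker (1982), Goldberg and Marchetti-Spaccamela (1984), Dyer and Frieze (1989) and Beier and Vöcking (2004). Dey et al. (2020) and Borst et al. (2020, 2022) prove that branch-and-bound has polynomial size on such instances. We use their general plan: repair a fractional solution with a few cheap items, then count the cheap solutions. Their proofs rely on each reduced cost depending on a single item, whereas here it depends on the whole solution. The smoothed analysis of Röglin and Vöcking (2007) does not apply either, because it needs a pseudopolynomial algorithm. We know of no earlier polynomial bound for exactly solving quadratic knapsack problems with a dense random profit matrix.

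Cardinality constraints are an established computational device for knapsack problems (Martello and Toth 1997; Vasquez and Hao 2001). Our lower bound on tree size is in the tradition of Jeroslow (1974) and Chvátal (1980).

The next subsections fix the notation and the model. Section 2 analyses the relaxation up to errors $o(n)$, and Sect. 3 treats a fixed cardinality up to errors $O(\log^2n)$. The three theorems are proved in Sect. 4, and Sect. 5 concludes.

### 1.2 Basic concepts, notation and terminology

We write $[m{:}n]=\{m,\dots,n\}$, $t_+=\max\{t,0\}$, and $\operatorname{frac}t$ for the fractional part. The all-ones vector is $e$, the unit vectors are $e_i$, and $\|\cdot\|$ is the Euclidean or spectral norm. The letter $C$ denotes positive constants that depend only on the parameters of the model and may change from line to line.

A *Shor point* is a pair $(x,X)$ with $X\succeq xx^\top$ and $X_{jj}=x_j$ for all $j$. For a polynomial $p$ of degree at most two, $\langle p\rangle$ is obtained by replacing each $x_ix_j$ by $X_{ij}$. If $p\ge0$ on $\mathbb R^n$, then $\langle p\rangle\ge0$. For binary $\bar x$ we have $\langle(x_j-\bar x_j)^2\rangle=|x_j-\bar x_j|$.

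Besides the Chernoff, Hoeffding and Berry–Esseen inequalities, we use the following bound (Bandeira and van Handel 2016, Corollary 3.12 and Remark 3.13). Let $H$ be symmetric of order at most $n$, with independent centred entries on and above the diagonal. Suppose $|H_{ij}|\le\sigma_*$ and $\sum_j\mathbb EH_{ij}^2\le\tilde\sigma^2$ for all $i$. Then, with a universal constant $C$,

$$\mathbb P(\|H\|\ge C\tilde\sigma+t)\le n\exp\big(-t^2/(C\sigma_*^2)\big)\qquad(t\ge0).\tag{1}$$

### 1.3 The model and its relaxations

Let $A\in\mathbb R^{m\times n}$ have columns $a_1,\dots,a_n$, and consider

$$\mathrm{OPT}=\max\{f(x)=x^\top Qx:\ Ax\le b,\ x\in\{0,1\}^n\}.\tag{P}$$

The following assumptions hold throughout.

- **(A1)** The number $m\ge1$ is fixed, and the $a_j$ are independent copies of a uniform vector $a\in[0,1]^m$.
- **(A2)** We have $b=n\beta$ with $\beta=\mathbb E[a\,\mathbf 1\{w^\top a<1\}]$, where $w$ is a fixed positive vector with $e^\top w>1$.
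- **(A3)** The matrix $Q$ is symmetric and independent of $A$. Its entries $Q_{ij}$, $i\le j$, are independent, have mean $\mu>0$, and satisfy $|Q_{ij}-\mu|\le M$. The off-diagonal entries have a fixed common law with variance $\sigma^2>0$.

Assumption (A2) makes all constraints binding. Taking $w$ proportional to $e$ gives all equal capacities $b=\beta_0ne$ with $0<\beta_0<1/2$.

Let $\kappa=\mathbb P(w^\top a<1)$, and let $\rho>0$ be the density of $w^\top a$ at $1$. Put

$$\gamma=\sigma\sqrt{2\rho\kappa},\qquad \Psi(\theta)=2\gamma\sqrt\theta-2\mu\kappa\theta,\qquad\theta^*=\frac{\rho\sigma^2}{2\kappa\mu^2}.$$

Then $\Psi(\theta^*)=\gamma^2/(2\mu\kappa)$ and $\Psi(\theta^*)-\Psi(\theta)=2\mu\kappa(\sqrt\theta-\sqrt{\theta^*})^2$.

A Shor point is *DNN-feasible* if $\langle\ell\ell'\rangle\ge0$ for all $\ell,\ell'$ among the functions $1$, $x_j$, $1-x_j$ and $b_i-(Ax)_i$. Let $\mathrm{DNN}$ be the maximum of $\langle f\rangle$ over these points. This is relaxation (24), equivalently (27), of Bomze et al. (2018), with the bounds $x_j\le1$ included. Merging the equations $X_{jj}=x_j$, as is done there, does not change the feasible set.

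Let $\mathrm{OPT}_k$ be the value of (P) with the added constraint $e^\top x=k$. Let $\mathrm{DNN}_k$ be the value of the relaxation with the added constraint $\langle(e^\top x-k)^2\rangle=0$. Only cardinalities $k\le k_0$ can occur, where

$$k_0=\max\{e^\top x:Ax\le b,\ x\in[0,1]^n\}.$$

Let $G$ be the off-diagonal part of $Q-\mu ee^\top$, and let $g$ be its diagonal, as a vector. Put $q(x)=x^\top Gx+g^\top x$ and $h(x)=g+2Gx$. Then $\langle f\rangle=\mu\langle(e^\top x)^2\rangle+\langle q\rangle$ at Shor points, and

$$q(x+d)=q(x)+h(x)^\top d+d^\top Gd.\tag{2}$$

We also use a penalized objective on Shor points,

$$B_k=\mu k^2+\langle q\rangle-n^2|e^\top x-k|-n^2\sum_i\big((Ax)_i-b_i\big)_+.$$

It equals $\langle f\rangle$ on the feasible set of $\mathrm{DNN}_k$. Whenever $\nu$ and all $y_i$ lie in $[0,n^2]$,

$$B_k\le\mu k^2+\langle q\rangle+\nu(e^\top x-k)+y^\top(b-Ax).\tag{3}$$

### 1.4 Branch-and-bound

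In a *variable-branching tree*, each inner node is split by fixing one free variable to $0$ or $1$. The DNN bound of a node is the value of the relaxation under its fixings.

*Best-first search* repeatedly selects an open node with the largest bound. It stops if all variables are fixed there, and otherwise branches on an arbitrary free variable. Some open node always contains an optimal solution, so no node with bound below $\mathrm{OPT}$ is ever split.

The following counting argument is essentially that of Dey et al. (2020).

**Lemma 1** *Let $\bar x$ be binary and $c\ge0$. Suppose that, at each inner node of a variable-branching tree, some $x\in[0,1]^n$ respects the fixings and satisfies $\sum_jc_j|x_j-\bar x_j|\le\Delta$. Then, for every $s>0$, the tree has at most $1+2n\exp(s\Delta+\sum_je^{-sc_j})$ nodes.*

*Proof* Complete the fixings of an inner node by the values of $\bar x$. This gives a binary point satisfying the same inequality, and different nodes of the same depth give different points. There are at most $e^{s\Delta}\prod_j(1+e^{-sc_j})$ such points and at most $n$ depths. □

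## 2 The relaxation at scale $n$

We regard the instances as initial segments of infinite arrays. Unless a probability is mentioned, the statements about (P) in Sects. 2 and 3 hold *almost surely for all large $n$*. This follows from the Borel–Cantelli lemma whenever the failure probabilities are summable. All error terms are uniform over Shor points.

### 2.1 Maximizing the cardinality

By linear programming duality, $k_0=\min_{y\ge0}\{b^\top y+\sum_j(1-y^\top a_j)_+\}$. Let $u=u(A)$ be a minimizer, and put

$$x^0_j=\mathbf 1\{u^\top a_j<1\},\qquad s_j=1-2x_j^0,\qquad c_j=|1-u^\top a_j|,\qquad z_j=s_j(x_j-x_j^0).$$

Thus $z_j$ is either $x_j$ or $1-x_j$, and

$$k_0-e^\top x=c^\top z+u^\top(b-Ax).\tag{4}$$

Let $\pi$ be surface measure on $\{a\in[0,1]^m:w^\top a=1\}$, divided by $\|w\|$. Its total mass is $\rho$.

**Lemma 2**

1. *We have $u\to w$, $k_0/n\to\kappa$, $|e^\top x^0-k_0|\le m$ and $\|Ax^0-b\|_\infty\le m$.*
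2. *For all $t\ge n^{-1/2}$ we have $\#\{j:c_j\le t\}\le Cnt$. The measure with mass $n^{-1/2}$ at each point $(a_j,\sqrt n(1-u^\top a_j))$ converges vaguely to the product of $\pi$ and Lebesgue measure.*
3. *The variable $\operatorname{frac}k_0$ converges in distribution to the uniform law on $[0,1]$.*

*Proof*

1. The dual objective is convex. Divided by $n$, it converges locally uniformly to
$$\beta^\top y+\mathbb E(1-y^\top a)_+=\kappa+\mathbb E\big[(1-y^\top a)_+-(1-y^\top a)\mathbf 1\{w^\top a<1\}\big].$$
The last expectation is nonnegative and vanishes only for $y=w$. This gives both limits. Eventually $u>0$, so by complementary slackness a primal optimum satisfies $Ax=b$ and agrees with $x^0$ wherever $c_j>0$. Almost surely, no hyperplane contains more than $m$ of the $a_j$.

2. Let $R$ be the intersection of a box in $[0,1]^m$ with a slab $\{t_1\le1-y^\top a\le t_2\}$, where $y$ is near $w$. Uniformly over such sets,
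$$\big|\#\{j:a_j\in R\}-n\operatorname{vol}R\big|\le C\big(\sqrt{n\operatorname{vol}R\,\log n}+\log n\big).$$
To see this, enclose $R$ between two sets from a family of polynomial size whose volumes differ by $O(1/n)$, and apply Chernoff's inequality to that family. Both claims follow on taking $y=u$.

3. Fix $l$. Let $k_0'$ and $u'$ be the value and a dual minimizer after deleting the first $l$ items, with $b$ unchanged. Then $u'\to w$ and
$$\sum_{j\le l}(1-u^\top a_j)_+\le k_0-k_0'\le\sum_{j\le l}(1-u'^\top a_j)_+.$$
So $k_0=k_0'+\sum_{j\le l}(1-w^\top a_j)_++o(1)$, and the $l+1$ main terms are independent. For each integer $r\neq0$, the $r$th Fourier coefficient of $(1-w^\top a)_+$ modulo one has modulus below one. Letting $n\to\infty$ and then $l\to\infty$ shows that the $r$th Fourier coefficient of $k_0$ tends to zero. □

### 2.2 The random part of the objective

Let $W=\{j:c_j\le n^{-1/4}\}$, so that $|W|\le Cn^{3/4}$. For $j\in W$ put

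$$\eta_j=\frac{2s_j}{\sqrt n}\sum_{i\notin W}G_{ij}x^0_i.$$

Fix linearly independent $p_1,\dots,p_m\in(0,1)^m$ with $w^\top p_i=1$. In this section $\lambda$ is a fixed positive rational multiple of $\mu\kappa$, and $F_\lambda=\{j\in W:\eta_j>\lambda\sqrt n\,c_j\}$.

**Lemma 3**

1. *Every Shor point satisfies*
$$\Big|\langle q\rangle-q(x^0)-\sqrt n\sum_{j\in W}\eta_jz_j\Big|\le Cn^{0.9}(1+c^\top z).$$
2. *We have*
$$\frac1{\sqrt n}\sum_{j\in F_\lambda}\eta_j\to\frac{2\gamma^2}\lambda,\qquad\sum_{j\in F_\lambda}c_j\to\frac{\gamma^2}{\lambda^2},\qquad\frac1{\sqrt n}\sum_{j\in F_\lambda}s_ja_j\to0.$$
3. *For each rational $\delta>0$ there is $\alpha>0$ with the following property. For each $i$ and each prescribed sign $s_j$, at least $\alpha\sqrt n$ items $j\in W$ satisfy $\|a_j-p_i\|_\infty\le\delta$, $\sqrt n\,c_j\le\delta$ and $-1\le\eta_j\le0$.*

*Proof* We condition on the weights.

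1. By (1), $\|G\|\le C\sqrt n$ and $\|G_{WW}\|\le Cn^{3/8}$. Hence, for all $d$,
$$|d^\top Gd|\le Cn^{3/8}\|d_W\|^2+Cn^{5/8}\|d_{W^c}\|^2.$$
Hoeffding's inequality gives $|h_j(x^0)|\le n^{0.6}$ for all $j$, and $|s_jh_j(x^0)-\sqrt n\,\eta_j|\le n^{0.4}$ for $j\in W$. By (2), the error is therefore at most $Cn^{0.4}\sum_jz_j+Cn^{5/8}\sum_{j\notin W}z_j$. Finally, $\sum_jz_j\le C\sqrt n+\sqrt n\,c^\top z$ by Lemma 2, and $\sum_{j\notin W}z_j\le n^{1/4}c^\top z$.

2. The $\eta_j$ are independent, have uniformly sub-Gaussian tails, and converge in law to a centred normal variable $\eta$ with variance $4\kappa\sigma^2$. Note that $\rho\,\mathbb E\eta_+^2=\gamma^2$. By Lemma 2(2), the expectations of the first two sums tend to
$$2\rho\int_0^\infty\mathbb E[\eta\mathbf 1\{\eta>\lambda t\}]\,dt=\frac{2\gamma^2}\lambda\qquad\text{and}\qquad2\rho\int_0^\infty t\,\mathbb P(\eta>\lambda t)\,dt=\frac{\gamma^2}{\lambda^2}.$$
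The counting bound of Lemma 2(2) and the sub-Gaussian tails control large $t$. The expectation of the third sum tends to zero, because the two sides of the hyperplane have the same limit measure and opposite signs $s_j$.

   For concentration, truncate at $|\eta_j|\le\log n$, which eventually changes nothing. Each sum then has $O(\sqrt n\log n)$ independent terms that can be nonzero, each of size $O(n^{-1/2}\log n)$. Hoeffding's inequality gives almost sure convergence.

3. In the same way, each count divided by $\sqrt n$ tends to a positive limit. □

### 2.3 Upper bounds

Put $V_0=\mu k_0^2+q(x^0)$.

**Lemma 4**

1. *Every Shor point satisfies*
$$\langle q\rangle\le q(x^0)+\Big(\frac{\gamma^2}\lambda+o(1)\Big)n+\lambda n\sum_{j\in W}c_jz_j+o(n)\,c^\top z.$$
2. *We have $\mathrm{DNN}\le V_0+(\Psi(\theta^*)+o(1))n$. Moreover, $\langle f\rangle\le V_0+Cn-\frac12\mu\kappa n\,c^\top z$ at every DNN-feasible point.*
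3. *For $0\le k\le k_0$, every Shor point satisfies $B_k\le V_0+Cn-\frac13\mu\kappa n(k_0-k)$.*

*Proof*

1. The sum $\sum_{j\in W}(\eta_j-\lambda\sqrt n\,c_j)z_j$ is largest when $z$ is the indicator of $F_\lambda$. Now apply Lemma 3.

2. Put $\vartheta_1=\sum_{j\in W}c_jz_j$, $\vartheta_2=k_0-e^\top x-\vartheta_1$ and $S=\sum_{j\in W}c_j\le C\sqrt n$. Expanding shows that
$$k_0^2-(e^\top x)^2=(2k_0-S)\vartheta_1+(k_0-S)\vartheta_2+(S-\vartheta_1)(\vartheta_1+\vartheta_2)+\vartheta_2\,e^\top x.$$
By (4), each of $\vartheta_1$, $\vartheta_2$, $S-\vartheta_1$ and $e^\top x$ is a nonnegative combination of the functions that define DNN-feasibility. So the last two products have nonnegative linearizations. With part 1 and $c^\top z\le\vartheta_1+\vartheta_2$, we obtain
$$\langle f\rangle\le V_0+n\Big[\frac{\gamma^2}\lambda+o(1)-(2\mu\kappa-\lambda-o(1))\vartheta_1-(\mu\kappa-o(1))\vartheta_2\Big].$$
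Let $\lambda\uparrow2\mu\kappa$ for the first claim, and take $\lambda=\mu\kappa$ for the second.

3. Put $\nu=\mu\kappa n/2$. Part 1 with $\lambda=\mu\kappa/4$ gives $\langle q\rangle\le q(x^0)+Cn+\nu c^\top z$. By (3) with $y=\nu u$ and (4),
$$B_k\le\mu k^2+q(x^0)+Cn+\nu(k_0-k).$$
Now use $k^2\le k_0^2-k_0(k_0-k)$. □

We fix a constant $\bar\theta\ge\theta^*+1$ so large that, by part 3,

$$B_k\le V_0-(2\mu\kappa+2)n\qquad\text{whenever }k\ge0\text{ and }k_0-k>\bar\theta.\tag{5}$$

### 2.4 Lower bounds and multipliers

The next construction survives the fixing of order $\sqrt n$ variables. Its blocks of order three are the knapsack pseudo-moments of Grigoriev (2001).

**Lemma 5** *Fix $\lambda$ and a sufficiently small rational $\delta>0$. There are a constant $\alpha>0$, a set $K\subseteq W$ and a binary $x^1$ with the following properties, where $C$ does not depend on $\lambda$ or $\delta$.*

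1. *Every Shor point with $x=x^1$ outside $K$ satisfies*
$$c^\top z\le\gamma^2/\lambda^2+C\delta,\qquad\langle q\rangle\ge q(x^0)+(2\gamma^2/\lambda-C\delta)n.$$

*Fix at most $\alpha\sqrt n$ variables in $K$ to arbitrary binary values. Call $x$ compatible if it respects these values and equals $x^1$ outside $K$.*

2. *If $\|v\|_\infty\le1$, then some compatible $x\in[0,1]^n$ satisfies $Ax=b+v$.*
3. *Some DNN-feasible point has compatible $x$ and $\|b-Ax\|_\infty\le C\delta$.*

*Proof* Obtain $x^1$ from $x^0$ by flipping the coordinates in $F_\lambda$. For each $i$, choose a cluster $K_i$ consisting of $N$ items of each sign as in Lemma 3(3). Here $N=\lfloor\alpha'\sqrt n\rfloor$ with a constant $0<\alpha'\le\delta$. For small $\delta$ the clusters are disjoint, and they do not meet $F_\lambda$. Put $K=\bigcup_iK_i$ and $\alpha=\delta\alpha'/2$.

1. We have $\sum_{j\in K}c_j\le2m\delta^2$ and $\sum_{j\in K}|\eta_j|\le2m\delta\sqrt n$. Apply Lemma 3.

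2. At most $\delta N$ variables in $K$ are fixed. Give all free variables in $K_i$ the value $\frac12+\xi_i$. By Lemmas 2 and 3, $Ax^1=b+o(N)$. With the invertible matrix $P=(p_1,\dots,p_m)$ we therefore have
$$Ax=b+O(\delta N)+\big(2NP+O(\delta N)\big)\xi.$$
For small $\delta$, the equation $Ax=b+v$ has a solution with $\xi=O(\delta)$.

3. Take the point from part 2 with $v=-7m\delta e$. Consider the polytope of compatible points in $[0,1]^n$ with the same $Ax$ and the same sum on each cluster, and pass to a vertex. It has at most $2m$ fractional coordinates. The free coordinates of each cluster still have average $\frac12+O(\delta)$, so at least $N/2$ of them are zero and at least $N/2$ are one.

   Join each fractional coordinate with a free zero and a free one from its own cluster, forming disjoint triples. On a triple with sum $t\in(1,2)$, set
$$x_i=t/3,\qquad X_{ij}=t(t-1)/6\quad(i\ne j).$$
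Set $X_{ij}=x_ix_j$ for all other pairs $i\neq j$, and $X_{jj}=x_j$ for all $j$. Then $X-xx^\top$ is block diagonal, and its nonzero blocks are
$$\tfrac1{18}t(3-t)(3I-ee^\top)\succeq0.$$
These blocks have zero row sums and absolute row sums at most $\frac12$.

   It remains to check the products. For two distinct variables of a triple, the products of bound constraints have the values $t(t-1)/6$, $t(3-t)/6$ and $(2-t)(3-t)/6$, all nonnegative. The other products of bound constraints are clearly nonnegative.

   The weights in a triple lie within $\delta$ of a common point. Averaging a triple thus changes each entry of $Ax$ by at most $2\delta$, so all slacks lie in $[3m\delta,11m\delta]$. For the same reason, the covariance $\langle\ell\ell'\rangle-\langle\ell\rangle\langle\ell'\rangle$ of a slack with a variable in a triple has modulus at most $\delta/2$. That of two slacks has modulus at most $3m\delta^2$. Variables in triples lie in $[\frac13,\frac23]$, so the corresponding products of means are at least $m\delta$ and $9m^2\delta^2$. All other covariances involving a slack vanish. Hence the point is DNN-feasible. □

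At any Shor point, $\langle(e^\top x)^2\rangle\ge k_0^2-2k_0(k_0-e^\top x)$. By (4), for $\lambda=2\mu\kappa$ the point in part 3 therefore satisfies

$$\langle f\rangle\ge V_0+(\Psi(\theta^*)-C\delta)n.\tag{6}$$

Next, let $\Gamma(k,v)$ be the maximum of $\mathbb Eq(\xi)$ over all distributions of $\xi\in\{0,1\}^n$ with $\mathbb E\,e^\top\xi\ge k$ and $\mathbb EA\xi\le b+v$. Here the instance is held fixed and $k$ may be real. This is a linear program. For $v=0$, denote optimal multipliers of its $m+1$ inequalities by $\hat\nu\ge0$ and $\hat y\ge0$.

**Lemma 6** *Uniformly for $\theta=k_0-k$ in any compact subset of $(0,\infty)$,*

$$\Gamma(k,0)=q(x^0)+(2\gamma\sqrt\theta+o(1))n,\qquad\hat\nu/n=\gamma/\sqrt\theta+o(1),\qquad\hat y/\hat\nu=w+o(1).$$

*Proof* We first show that, for $\|v\|_\infty\le1$,

$$\Gamma(k_0+u^\top v-\theta,\,v)=q(x^0)+(2\gamma\sqrt\theta+o(1))n.\tag{7}$$

The moments of a feasible distribution form a Shor point, and $c^\top z\le\theta$ by (4). Lemma 4(1), with $\lambda$ near $\gamma/\sqrt\theta$, gives the upper bound. For the lower bound, take $\lambda$ slightly above $\gamma/\sqrt\theta$ and $\delta$ so small that $\gamma^2/\lambda^2+C\delta\le\theta$. Round the coordinates of the point in Lemma 5(2) independently. The resulting distribution is feasible by (4), and Lemma 5(1) bounds its value. For any prescribed accuracy, finitely many pairs $(\lambda,\delta)$ suffice. This proves (7) uniformly.

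By weak duality, $\Gamma(k',v)\le\Gamma(k,0)+\hat y^\top v-\hat\nu(k'-k)$. With $v=\pm e_i$ and $k'=k+u^\top v$, (7) gives $\hat y-\hat\nu u=o(n)$. With $v=0$ and $k'=k\pm\delta$, it bounds $\hat\nu/n$ between difference quotients of $2\gamma\sqrt\theta$, up to $o(1)$. Let $\delta\downarrow0$. □

## 3 Fixing the cardinality

### 3.1 Stable points

Put $\tau_0=\gamma/(2\sqrt{\bar\theta})$. Call $(y,\nu)$ *admissible* if its coordinates are integer multiples of $n^{-2}$ and

$$\tau_0n\le\nu\le n^{1.1},\qquad\|y/\nu-w\|_\infty\le\delta_0.$$

The constant $\delta_0>0$ is chosen so that $y/\nu\ge w/2$ and $e^\top y/\nu\ge(1+e^\top w)/2$. There are at most $n^{4m+4}$ admissible pairs. Put $D=4m+6$.

For a fixed admissible pair, write

$$\tau=\nu/n,\qquad\varphi(a)=\nu-y^\top a,\qquad r_j(x)=\varphi(a_j)+h_j(x).$$

A binary $x$ is *stable* if $(2x_j-1)r_j(x)\ge0$ for all $j$. Since $G$ has zero diagonal, these are exactly the local maxima, under single flips, of the Lagrangian

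$$L(x)=q(x)+\nu(e^\top x-k)+y^\top(b-Ax).$$

A stable point depends on all the data. The next lemma nevertheless lets us argue as if it had been chosen in advance. First moments of local optima are classical for spin glasses (Tanaka and Edwards 1980), and comparison with a planted model is used by Achlioptas and Coja-Oghlan (2008). Here log-concavity makes the comparison cost only a constant factor and a square root.

Put $\Phi_1(t)=\mathbb P(\varphi(a)+t\ge0)$ and $\Phi_0=1-\Phi_1$. The density of $\varphi(a)$ is at most $C/\nu$, and $\Phi_0(0),\Phi_1(0)\ge1/C$. Let $\omega(x)=\prod_j\Phi_{x_j}(0)$, a probability distribution on $\{0,1\}^n$.

For binary $x$, define the *planted law* $\mathbb P_x$ as follows. The matrix $Q$ has its original distribution. Given $Q$, the $a_j$ are independent, and $a_j$ is uniform on

$$\{a\in[0,1]^m:(2x_j-1)(\varphi(a)+h_j(x))\ge0\}.$$

If this set has volume zero, $a_j$ is uniform on the cube.

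**Lemma 7** *For any events $E_x$ determined by $(A,Q)$,*

$$\mathbb P(E_x\text{ occurs for some stable }x)\le C\sum_x\omega(x)\,\mathbb P_x(E_x)^{1/2}.$$

*Proof* By the Brunn–Minkowski inequality, $\Phi_0$ and $\Phi_1$ are log-concave. The tangents to their logarithms at zero give $\Phi_s(t)\le\Phi_s(0)e^{\lambda_st}$ for all $t$, with $|\lambda_s|\le C/n$. Hence

$$\mathbb P(x\text{ stable}\mid Q)=\prod_j\Phi_{x_j}(h_j(x))\le\omega(x)e^{Z},\qquad Z=\sum_j\lambda_{x_j}h_j(x).$$

The variable $Z$ is a linear combination of at most $n^2$ independent, centred, bounded variables, with coefficients $O(1/n)$. So $\mathbb Ee^{2Z}\le C$ by Hoeffding's lemma. The Cauchy–Schwarz inequality gives

$$\mathbb P(x\text{ stable},E_x)\le\omega(x)\,\mathbb E\big[e^Z\,\mathbb P_x(E_x\mid Q)\big]\le C\omega(x)\mathbb P_x(E_x)^{1/2}.$$

Sum over $x$. □

We also need a subset-sum lemma. Results of this kind are known (Lueker 1998; Borst et al. 2022). The proof below is the volume argument of Da Cunha et al. (2022), carried out in $m$ dimensions.

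**Lemma 8** *There is a constant $C$ with the following property. Take at least $C\log n$ independent random vectors, each with density at least $4^{-m}$ on $[-1,1]^m$. With probability at least $1-n^{-2D}$, every point of $[-\log n,\log n]^m$ lies within $n^{-3}$, in the maximum norm, of a sum of some of these vectors.*

*Proof* Let $R=[-\frac12,\frac12]^m$, $\epsilon=n^{-3}/2$ and $S_0=[-\epsilon,\epsilon]^m$. Using the first half $\zeta_1,\zeta_2,\dots$ of the vectors, put

$$S_i=S_{i-1}\cup\big((S_{i-1}+\zeta_i)\cap R\big).$$

Every point of $S_i$ is within $\epsilon$ of a subset sum.

If $S_{i-1}$ has volume $s$, the next increment is at most $\min\{s,1-s\}$. By Fubini's theorem, its conditional mean is at least $4^{-m}s(1-s)$. So with conditional probability at least $4^{-m-1}$, the increment is at least $4^{-m-1}\min\{s,1-s\}$. After $O(\log n)$ such steps, the uncovered volume is below $\epsilon^m$. Then every point of $R$ is within $2\epsilon$ of a subset sum. Chernoff's inequality supplies enough such steps if $C$ is large.

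Again by Chernoff's inequality, the second half contains at least $8m\log n+1$ vectors within $1/(8m)$ of each point $\pm e_i/4$. As long as a target lies outside $R$, subtracting a suitable one of them lowers its $\ell_1$-norm by at least $1/8$. This moves every target in $[-\log n,\log n]^m$ into $R$. □

**Lemma 9** *The following hold simultaneously for all admissible pairs and all stable $x$, with $r=r(x)$.*

1. *We have $\|h(x)\|_\infty\le C\sqrt{n\log n}$, and $\#\{j:|r_j|\le\tau t\}\le Ct$ for all $t\ge\log n$.*
2. *There is a constant $C_0$ such that, with $t_0=C_0\tau\log n$,*
$$d^\top Gd\le\tfrac12\sum_j(|r_j|+t_0)d_j^2\qquad\text{for all }d\in\mathbb R^n.$$
3. *For every positive integer $C_1$ there is a constant $C_2>C_1$ with the following property, where $t_i=C_i\tau\log n$. Suppose $l\in[0{:}m+1]$, $v\in[0,m+1]^m$ and $|\nu l-y^\top v|\le\sqrt n(\log n)^{2/3}$. Then some $d$ supported on $\{j:t_1<|r_j|\le t_2\}$ satisfies*
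$$x+d\in\{0,1\}^n,\qquad e^\top d=l,\qquad v-n^{-2}e\le Ad\le v.$$

*Proof* Fix an admissible pair. We may ignore points $x$ with fewer than $n/C$ zeros or fewer than $n/C$ ones, since for a suitable $C$ their total $\omega$-weight is exponentially small. For every other $x$, we show that each claim fails with $\mathbb P_x$-probability $O(n^{-2D})$. Lemma 7 and a union bound over the admissible pairs then give total failure probability $O(n^{-2})$.

1. The bound on $h(x)$ is Hoeffding's inequality. When it holds, $\Phi_{x_j}(h_j(x))\ge1/C$. So, given $Q$, the $|r_j|$ are independent and have densities at most $C'/\nu$, for a constant $C'$.

   Let $U_j$ be the conditional distribution function of $|r_j|$ given $Q$, evaluated at $|r_j|$. The $U_j$ are independent, uniform on $[0,1]$, and *independent of $Q$*. When the bound on $h(x)$ holds, $nU_j\le C'|r_j|/\tau$. Chernoff's inequality at the values $t=2^i\log n$ gives
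$$\#\{j:nU_j\le t\}\le Ct\qquad\text{for all }t\ge\log n.\tag{8}$$
This proves the claim.

2. Put $\Delta_j=\tau_0(nU_j/C'+C_0\log n)$, so that $\Delta_j\le|r_j|+t_0$. Summing (8) over dyadic ranges gives $\sum_j1/\Delta_j\le C\log n$, uniformly in $C_0\ge1$. Condition on the $U_j$ and apply (1) to $H_{ij}=G_{ij}/\sqrt{\Delta_i\Delta_j}$. We may take $\tilde\sigma^2=C/C_0$ and $\sigma_*=C/\log n$. For large $C_0$ we get $\|H\|\le\frac12$, except with probability $n\exp(-\log^2n/C)$.

3. Choose disjoint sets $I_+\subseteq\{j:x_j=0\}$ and $I_-,I_0\subseteq\{j:x_j=1\}$, each of size at least $n/C$. Put $I=I_+\cup I_-$. Condition on all entries of $Q$ outside the block $I\times I_0$ and its transpose. The pairs $(h_j(x),a_j)$, $j\in I$, are then independent, and
$$h_j(x)=h_j'+2\sum_{i\in I_0}G_{ij},$$
where $h'_j$ is determined by the conditioning. By (1), $\sum_{j\in I}(h_j')^2\le Cn^2$ except with exponentially small probability. In that case at least half of the items in each of $I_+$ and $I_-$ satisfy $|h'_j|\le C\sqrt n$. Call these items *eligible*.

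   The point $a^\circ=\nu e/(e^\top y)$ satisfies $\varphi(a^\circ)=0$ and has distance at least $1/C$ from the boundary of the cube. For a small constant $\delta_1$, define
$$T\xi=\big(y^\top\xi/\sqrt n,\ \xi_2/\delta_1,\dots,\xi_m/\delta_1\big),\qquad\Pi=a^\circ+T^{-1}[-1,1]^m.$$
For large $n$, the map $T^{-1}$ does not increase the maximum norm, and $\Pi\subseteq[0,1]^m$. Also $\operatorname{vol}\Pi\ge\sqrt n/(C\nu)$, and $|\varphi|\le\sqrt n$ on $\Pi$.

   Let $j$ be eligible. Restricted to the event $t_1<|r_j|\le t_2$, the conditional law of $a_j$ has density at $a\in\Pi$ at least the conditional probability that
$$t_1<(2x_j-1)(\varphi(a)+h_j(x))\le t_2.$$
This asks $2\sum_{i\in I_0}G_{ij}$ to lie in an interval of length $t_2-t_1$ within $C\sqrt n$ of zero. The sum has variance of order $n$, and $t_2-t_1\to\infty$. By the Berry–Esseen theorem, the probability is at least $(t_2-t_1)/(C\sqrt n)$.

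   The law of each eligible item thus has a component that is uniform on $\Pi$. Using extra randomness, we can mark the eligible items independently, each with probability $(C_2-C_1)\log n/(Cn)$, in such a way that marked items satisfy $t_1<|r_j|\le t_2$ and have independent uniform weights on $\Pi$. For large $C_2$, Chernoff's inequality gives any prescribed multiple of $\log n$ marked items in each of $I_+$ and $I_-$.

   For marked $j$, the vector $\xi_j=T(a_j-a^\circ)$ is uniform on $[-1,1]^m$. Set aside $m+1$ marked items of $I_+$, and form disjoint pairs $(j,j')\in I_+\times I_-$ from the others. Inserting $j$ and removing $j'$ preserves the cardinality and changes $TAx$ by $\xi_j-\xi_{j'}$. These differences satisfy the hypothesis of Lemma 8.

   Given $(l,v)$, first insert $l$ of the items set aside. The remaining target is
$$T\big(v-\tfrac12n^{-2}e-la^\circ\big)-\sum_{j\text{ inserted}}\xi_j.$$
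Its maximum norm is $O((\log n)^{2/3})$. By Lemma 8, some set of swaps reaches it within $n^{-3}$. Applying $T^{-1}$ gives the claim. □

### 3.2 The gap at a fixed cardinality

**Proposition 1** *Fix $\varepsilon>0$. For every integer $k$ with $\varepsilon\le\theta=k_0-k\le\bar\theta$, the following hold.*

1. *We have $\mathrm{OPT}_k=V_0+(\Psi(\theta)+o(1))n$, uniformly in $k$.*
2. *There are an admissible pair with $\tau\le2\gamma/\sqrt\varepsilon$ and a stable point $\bar x$ such that every Shor point satisfies*
$$B_k\le\mathrm{OPT}_k+C\tau\log^2n-\tfrac14\sum_j|r_j(\bar x)|\,|x_j-\bar x_j|.$$
*The constant $C$ does not depend on $\varepsilon$.*

*Proof* Round the multipliers $(\hat y,\hat\nu)$ of Lemma 6 to multiples of $n^{-2}$. The resulting pair $(y,\nu)$ is admissible and has $\tau\le2\gamma/\sqrt\varepsilon$. Rounding changes the Lagrangian by at most $\frac12$ on $[0,1]^n$. Let $\bar x$ maximize $L$ over $\{0,1\}^n$. It is stable; write $r=r(\bar x)$.

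By (2), stability and Lemma 9(2), every Shor point satisfies

$$\langle L\rangle\le L(\bar x)-\tfrac12\sum_j(|r_j|-t_0)|x_j-\bar x_j|.$$

Only $O(\log n)$ items have $|r_j|\le2t_0$, so

$$\langle L\rangle\le L(\bar x)+C\tau\log^2n-\tfrac14\sum_j|r_j|\,|x_j-\bar x_j|.\tag{9}$$

It remains to find a feasible binary point of cardinality $k$ with $q$ close to $L(\bar x)$.

Take an optimal distribution for $\Gamma(k,0)$. By complementary slackness, each point $x$ of its support maximizes the unrounded Lagrangian. Hence $L(x)\ge L(\bar x)-1$. By (9) and Lemma 9(1), $x$ differs from $\bar x$ in at most $C\log n$ coordinates. Restoring one such coordinate $j$ increases $L$ by at least $|r_j|-2MC\log n$, and this increase is at most $1$. So there is a constant integer $C_1$ such that all these points agree with $\bar x$ outside

$$J=\{j:|r_j|\le t_1\},\qquad t_1=C_1\tau\log n.$$

Since $\hat\nu>0$ and $\hat y>0$, the mean of the distribution lies in the polytope

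$$\{x\in[0,1]^n:\ x=\bar x\text{ outside }J,\ e^\top x=k,\ Ax=b\}.$$

Take a vertex of this polytope. Round its at most $m+1$ fractional coordinates down to obtain $x'$, and put $l=k-e^\top x'$ and $v=b-Ax'$. Then $l\in[0{:}m+1]$, $v\in[0,m+1]^m$, and

$$|\nu l-y^\top v|\le(m+1)\max_{j\in J}|\varphi(a_j)|\le(m+1)\big(t_1+\|h(\bar x)\|_\infty\big)\le C\sqrt{n\log n}.$$

Lemma 9(3), applied at $\bar x$, supplies a vector $d$ supported outside $J$. Thus $x''=x'+d$ is binary, with $e^\top x''=k$ and $b-n^{-2}e\le Ax''\le b$. It differs from $\bar x$ only where $|r_j|\le t_2$, hence in at most $C\log n$ coordinates. By (2) and $|G_{ij}|\le M$,

$$q(x'')\ge L(x'')-1\ge L(\bar x)-C\tau\log^2n.$$

Therefore

$$\mathrm{OPT}_k\ge\mu k^2+L(\bar x)-C\tau\log^2n.\tag{10}$$

Part 2 follows from (3), (9) and (10).

For part 1, note that $\mathrm{OPT}_k\le\mu k^2+\Gamma(k,0)$ and, by weak duality, $\Gamma(k,0)\le L(\bar x)$. So (10) gives $\mathrm{OPT}_k=\mu k^2+\Gamma(k,0)+o(n)$. Now use Lemma 6 and $\mu k^2=\mu k_0^2-2\mu\kappa\theta n+o(n)$. □

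## 4 Gaps and tree sizes

Let $\mathcal E_\varepsilon$ be the event $\operatorname{frac}k_0\ge\varepsilon$. By Lemma 2(3), $\mathbb P(\mathcal E_\varepsilon)\to1-\varepsilon$ for $0<\varepsilon<1$. Proposition 1 and (5) show that, on $\mathcal E_\varepsilon$,

$$\mathrm{OPT}=V_0+n\max_{i=0,1,\dots}\Psi(\operatorname{frac}k_0+i)+o(n)\ \ge\ V_0-(2\mu\kappa+1)n.\tag{11}$$

Here we used that $\Psi\ge-2\mu\kappa$ on $[0,1]$, and that the maximum is attained at an argument at most $\theta^*+1\le\bar\theta$.

### 4.1 The gap at the root

**Theorem 1** *Assume (A1)–(A3), and let $U$ be uniform on $[0,1]$. Then, in distribution,*

$$\frac{\mathrm{DNN}-\mathrm{OPT}}n\ \longrightarrow\ 2\mu\kappa\min_{i=0,1,\dots}\big(\sqrt{U+i}-\sqrt{\theta^*}\big)^2.$$

*The limit is almost surely positive. Moreover, $\mathrm{OPT}/n^2\to\mu\kappa^2$ in probability.*

*Proof* Lemma 4(2) and (6) give $\mathrm{DNN}=V_0+(\Psi(\theta^*)+o(1))n$. Subtract (11), apply Lemma 2(3), and let $\varepsilon\downarrow0$. The last claim follows from (11) and $|q(x^0)|\le Cn^{3/2}$. □

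**Remark 1** The function $\Psi$ expresses a trade-off. Packing $\theta$ items fewer than $k_0$ costs $2\mu\kappa\theta n$, but frees capacity that is worth $2\gamma\sqrt\theta\,n$ in the random part of the objective. The relaxation chooses $\theta=\theta^*$, whereas a binary solution needs $k_0-\theta$ to be an integer. For $m=1$ we have $\rho=\kappa$, so symmetric profits uniform on $[100,400]$ give $\theta^*=0.06$.

### 4.2 Branching on variables

**Theorem 2** *Assume (A1)–(A3).*

1. *For every $\varepsilon>0$ there is $\alpha>0$ such that, for all large $n$, the following holds with probability at least $1-\varepsilon$. Every variable-branching tree whose leaves all have DNN bound at most $\mathrm{OPT}$ has at least $2^{\alpha\sqrt n}$ leaves.*
2. *With probability tending to one, best-first search with DNN bounds creates at most $e^{C\sqrt n}$ nodes, for every choice of branching variables.*

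*Proof*

1. By the proof of Theorem 1, there is $\varepsilon'>0$ such that, for large $n$, we have $\mathrm{OPT}\le V_0+(\Psi(\theta^*)-\varepsilon')n$ with probability at least $1-\varepsilon/2$. Apply Lemma 5 with $\lambda=2\mu\kappa$ and with $\delta$ so small that (6) exceeds this bound.

   Traverse the tree from the root. Follow $x^1$ when the branching variable lies outside $K$, and follow both children when it lies in $K$. As long as at most $\alpha\sqrt n$ variables in $K$ are fixed, the current node has bound above $\mathrm{OPT}$ and is not a leaf. Every path of the traversal therefore splits more than $\alpha\sqrt n$ times.

2. On $\mathcal E_\varepsilon$, each inner node has a DNN-feasible point with $\langle f\rangle\ge\mathrm{OPT}$. By Lemma 4(2) and (11), this point satisfies $c^\top z\le C$. Lemma 2(2) gives $\sum_je^{-\sqrt nc_j}\le C\sqrt n$. Apply Lemma 1 with $\bar x=x^0$ and $s=\sqrt n$. The constants do not depend on $\varepsilon$, so we may let $\varepsilon\downarrow0$. □

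### 4.3 Branching on the cardinality

Now split the root into the cases $e^\top x=k$ for $k\in[0{:}\lfloor k_0\rfloor]$. Below these nodes, branch on variables, and run best-first search over all open nodes.

**Theorem 3** *Assume (A1)–(A3).*

1. *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $n$, with probability at least $1-\varepsilon$,*
$$\max_k\mathrm{DNN}_k-\mathrm{OPT}\le C_\varepsilon\log^2n.$$
2. *With probability tending to one, the search with DNN bounds creates at most $n^C$ nodes, for every choice of branching variables.*
3. *There is an algorithm that always solves (P) exactly and, with probability tending to one, uses at most $n^C$ arithmetic operations and comparisons.*

*Proof* We work on $\mathcal E_\varepsilon$. By (5) and (11), cardinalities with $k_0-k>\bar\theta$ have $B_k<\mathrm{OPT}-1$ at all Shor points. Proposition 1 applies to the at most $\bar\theta+1$ other cardinalities.

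1. For these cardinalities, Proposition 1(2) gives $\mathrm{DNN}_k\le\mathrm{OPT}_k+C\varepsilon^{-1/2}\log^2n$. Replace $\varepsilon$ by $\varepsilon/2$ to obtain the stated probability.

2. We prove slightly more. Allow any valid node bound that is exact when all variables are fixed, and that is otherwise at most $1+\max B_k$, the maximum being over Shor points that respect the fixings. The DNN bound is of this kind.

   Each inner node with cardinality $k$ has a Shor point with $B_k\ge\mathrm{OPT}-1\ge\mathrm{OPT}_k-1$. Hence $k_0-k\le\bar\theta$, and Proposition 1(2) gives
$$\sum_j|r_j|\,|x_j-\bar x_j|\le C\tau\log^2n.$$
Apply Lemma 1 with costs $|r_j|$ and $s=1/(\tau\log n)$. By Lemma 9(1),
$$\sum_je^{-s|r_j|}\le\sum_{i\ge1}e^{1-i}\,Ci\log n\le C\log n.$$
So the tree for this cardinality has at most $n^C$ nodes. The factor $\tau$ has cancelled, so the exponent does not depend on $\varepsilon$. Let $\varepsilon\downarrow0$.

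3. Since $m$ is fixed, $k_0$ can be computed in polynomially many operations by enumerating the vertices of the dual hyperplane arrangement. Nodes with all variables fixed are evaluated exactly.

   At any other node, the Shor points form an affine copy of the set of correlation matrices of order at most $n+1$. The function $B_k$ is concave on this set and has a polynomially bounded Lipschitz constant. After rounding the data to $O(\log n)$ binary digits, the ellipsoid method (Grötschel et al. 1988) computes in polynomial time an upper bound on $\max B_k$ with error at most one. This is a valid node bound, because $B_k=f$ at feasible binary points of cardinality $k$. The search is therefore always correct, and the proof of part 2 bounds its size. □

## 5 Conclusion and outlook

In the model (A1)–(A3), the DNN gap is, to leading order, the price of making the cardinality an integer. Branching on variables needs $\exp(\Theta(\sqrt n))$ nodes to remove it. Branching first on the cardinality gives a polynomial tree. The second result uses only the Shor constraints and the penalized bound $B_k$, while the lower bound holds for the full DNN relaxation.

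The results are asymptotic, and we have not tracked how the constants depend on $m$. The proofs need continuously distributed weights. They do not cover the library weights used by Bomze et al. (2018), or integer weights from a fixed range as in Gallo et al. (1980), where many items share the critical weight. It would be interesting to know how fast the range of integer weights must grow for Theorem 3 to survive, and whether the order $\log^2n$ in that theorem is sharp.
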